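# A short proof of the sparsity regret bound for online bi-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of a deterministic matrix are predicted one at a time, by mixing clusterings of its rows and columns under a sparsity prior. Loustau [10] states a logarithmic sparsity regret bound for this algorithm. We give a short proof, which restricts the mixture to one ball of codebooks that all make the same predictions. The printed statement needs a correction: with an unrestricted infimum it is false, and we exhibit a bounded sequence with linear regret. We prove the bound for the same algorithm and every sequence, under a condition on the competing codebook that is weaker than the one used in the original proof. For a finite matrix, only the zero codebook and codebooks with exact ties are excluded, and both exclusions are necessary.

## 1 Introduction

Bi-clustering summarizes a data matrix by grouping its rows and its columns at the same time. In a recommender system, a rating is then predicted from the known ratings in the same block. Seldin and Tishby [13] give a PAC-Bayesian analysis for i.i.d. entries. For individual sequences, Loustau [10] proposes an algorithm that does not need the number of clusters. It relies on heavy-tailed sparsity priors, used earlier in aggregation [3], online regression [4] and online clustering [11] (see also [8]).

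We recall the setting of [10]. At each time $t=1,\dots,T$:

- the forecaster sees $x_t=(x_{t,1},\dots,x_{t,d})\in\prod_{j=1}^d\mathbb R^{m_j}$ and predicts $\hat y_t$;
- the output $y_t\in[0,M]$ is revealed, and the loss is $(y_t-\hat y_t)^2$.

Matrices correspond to $d=2$. A *codebook* $\mathbf c=(\mathbf c_1,\dots,\mathbf c_d)$ has $p_j$ centers $c_{j,1},\dots,c_{j,p_j}\in\mathbb R^{m_j}$ for each $j$. Codebooks form the space $\mathcal C=\mathbb R^D$, where $D=\sum_jm_jp_j$. Two inputs lie in the same *cell* if, for every $j$, their $j$th components have the same set of nearest centers in the Euclidean norm $|\cdot|$.

The base forecast $g_{\mathbf c}(x_t)\in[0,M]$ is the mean, or the majority vote, of the past outputs in the cell of $x_t$. A fixed default is used if there are none. Our upper bounds use only one property of these rules:

$$g_{\mathbf c}(x_t)\text{ depends on }\mathbf c\text{ only through the partition of }x_1,\dots,x_t\text{ into cells.}\tag{1.1}$$

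Let $|\mathbf c_j|_0$ be the number of nonzero centers in $\mathbf c_j$, and put

$$\hat L_T=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad L_T(\mathbf c)=\sum_{t=1}^T(y_t-g_{\mathbf c}(x_t))^2,\qquad S(\mathbf c)=\sum_{j=1}^d(3+m_j)|\mathbf c_j|_0.$$

The main theorem of [10] (Theorem 2 there) concerns the algorithm of Section 2.1 with prior scale $\tau=\kappa/T$, where $\kappa>0$ is the constant written $\delta/\sqrt{24Mp_+}$ in [10]. It asserts that, for any sequence and $T$ large enough,

$$\hat L_T\le\inf_{\mathbf c}\big\{L_T(\mathbf c)+C\,S(\mathbf c)\log T\big\},\tag{1.2}$$

with $C$ independent of $T$ and the infimum taken over all of $\mathcal C$.

**Over all of $\mathcal C$, inequality (1.2) is false**, even if $C$, $\kappa$ and the threshold on $T$ may depend on the sequence (Theorem 2 below). The proof in [10] needs the inputs to stay away from the cell boundaries of $\mathbf c$, with a margin of order $1/\sqrt{\log T}$, and taking $T$ large does not ensure this. We prove (1.2) over the nonzero codebooks with centers of norm at most $T$ and margin at least $1/(T\log^2T)$. Theorem 1 gives the precise statement, together with a bound valid for every $T$.

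The only earlier proof we know is that of [10]. It applies a PAC-Bayesian inequality to a translate of the prior and imports a Kullback–Leibler estimate from [11]. The translate gives mass to codebooks with other partitions, so the proof must expand the square loss and bound the probability that an input changes cell. This takes two geometric lemmas. We keep only codebooks with the same partition as $\mathbf c$. No error term then arises, and the proof needs only Jensen's inequality, the triangle inequality and a change of variables.

The ingredients are classical. Proposition 1 is the usual analysis of exponential weights [7], [2, Section 3.3]. Restricting a mixture to a shrunken set around the competitor is the device of Blum and Kalai [1]. Turning a margin into a ball of equivalent predictors appears in Herbrich and Graepel [6], and online bounds logarithmic in the inverse margin are given in [5, 12]. The comparison of a Student density with its translate also underlies the divergence estimates of [3, 11].

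Section 2 contains the whole proof of the regret bound. Section 3 shows why its restrictions are needed, and Section 4 concludes. The lower bounds are proved in Section 5, and Section 6 holds a lemma used only for Corollary 2.

## 2 Algorithm and sparsity regret bound

### 2.1 The algorithm

Let $\lambda=1/(2M^2)$ and $\sigma=\sqrt6\,\tau$. The prior $\pi$ of [10] has density

$$q(\mathbf c)\propto\prod_{j=1}^d\prod_{i=1}^{p_j}\Big(1+\frac{|c_{j,i}|^2}{\sigma^2}\Big)^{-(3+m_j)/2}.$$

With $L_0=0$ and $W_t=\int e^{-\lambda L_t}\,d\pi$, the algorithm predicts

$$\hat y_t=\int g_{\mathbf c}(x_t)\,\hat p_t(d\mathbf c),\qquad \hat p_t(d\mathbf c)=\frac{e^{-\lambda L_{t-1}(\mathbf c)}}{W_{t-1}}\,\pi(d\mathbf c).\tag{2.1}$$

**Proposition 1.** *If $L_T$ equals a constant $L$ on a Borel set $A$, then $\hat L_T\le L+2M^2\log(1/\pi(A))$.*

*Proof.* The map $z\mapsto e^{-\lambda(y_t-z)^2}$ is concave on $[0,M]$, because its second derivative has the sign of $2\lambda(y_t-z)^2-1\le0$. Jensen's inequality under $\hat p_t$ gives $W_t/W_{t-1}\le e^{-\lambda(y_t-\hat y_t)^2}$. Multiplying over $t$, we get $e^{-\lambda\hat L_T}\ge W_T\ge\pi(A)e^{-\lambda L}$. ∎

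### 2.2 The regret bound

Let $B(\mathbf c,r)$ denote the open Euclidean ball in $\mathcal C$, and define $\rho$ by $\pi(B(0,\rho\sigma))=1/2$. Since $\sigma$ is a scale parameter, $\rho$ depends only on the $m_j$ and $p_j$.

**Lemma 1.** *Let $\mathbf c\in\mathcal C$, $r>0$ and $\theta=\min\{1,r/(\rho\sigma)\}$. Then*

$$\pi(B(\mathbf c,r))\ge\frac{\theta^D}{2}\prod_{j,i}\Big(1+\frac{|c_{j,i}|}{\sigma}\Big)^{-(3+m_j)}.$$

*Proof.* Call the product $Q$. For vectors $a$ and $u$, the triangle inequality gives

$$\sqrt{\sigma^2+|a+\theta u|^2}\le\sqrt{\sigma^2+|u|^2}+|a|\le\Big(1+\frac{|a|}{\sigma}\Big)\sqrt{\sigma^2+|u|^2}.$$

Applied to each center, this yields $q(\mathbf c+\theta\mathbf u)\ge Q\,q(\mathbf u)$. Since $\theta\rho\sigma\le r$,

$$\pi(B(\mathbf c,r))\ge\theta^D\int_{B(0,\rho\sigma)}q(\mathbf c+\theta\mathbf u)\,d\mathbf u\ge\theta^DQ/2.\qquad∎$$

For each $t\le T$ and each $j$, list the distances from $x_{t,j}$ to the distinct points among the centers of $\mathbf c_j$. Take the gap between the two smallest, or $+\infty$ if there is only one point. The *margin* $\gamma_T(\mathbf c)$ is the least of these gaps. It vanishes only in case of an exact tie.

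We call $\mathbf c$ *simple* if, for all $t\le T$ and all $j$, a single index $i$ minimizes $|x_{t,j}-c_{j,i}|$. A simple codebook has positive margin. It may have many zero centers, provided they are not nearest to any input. Finally, set

$$\varepsilon_T=\frac1{T\log^2T},\qquad\mathcal C_T=\Big\{\mathbf c\ne0:\ \max_{j,i}|c_{j,i}|\le T,\ \gamma_T(\mathbf c)\ge\varepsilon_T\Big\},\qquad P=\sum_j(3+m_j)p_j,$$

and $\log_+=\max(\log,0)$.

**Theorem 1.** *Run algorithm (2.1) on any sequence $(x_t,y_t)_{t=1}^T$.*

*(a) For every $T$, every $\tau>0$ and every simple $\mathbf c$,*

$$\hat L_T\le L_T(\mathbf c)+2M^2\Big[\sum_{j,i}(3+m_j)\log\Big(1+\frac{|c_{j,i}|}{\sigma}\Big)+D\log_+\frac{2\rho\sigma}{\gamma_T(\mathbf c)}+\log2\Big].\tag{2.2}$$

*Now let $\tau=\kappa/T$. There is a $T_0$, depending only on $\kappa$ and the $m_j,p_j$, such that the following hold for $T\ge T_0$.*

*(b) Inequality (1.2) holds over the simple codebooks of $\mathcal C_T$, with $C=6M^2$.*

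*(c) If all $|x_{t,j}|\le T$, it holds over the whole of $\mathcal C_T$, with $C=2M^2P$.*

*Proof.* (a) Let $\gamma=\gamma_T(\mathbf c)$. Within $B(\mathbf c,\gamma/2)$, each distance from an input to a center changes by less than $\gamma/2$, so no nearest index changes. By (1.1), $L_T$ is constant on this ball. Proposition 1 and Lemma 1 give (2.2).

(b) Let $\mathbf c\neq0$ be simple with margin at least $\varepsilon_T$. For use in (c), allow centers of norm up to $4T$. Zero centers contribute nothing to the sum in (2.2), so the bracket is at most

$$S(\mathbf c)\log\Big(1+\frac{4T^2}{\sqrt6\,\kappa}\Big)+D\log_+\big(2\sqrt6\,\rho\kappa\log^2T\big)+\log2.$$

Since $S(\mathbf c)\ge4$, this is at most $3S(\mathbf c)\log T$ for large $T$, uniformly in $\mathbf c$.

(c) In each $\mathbf c_j$, keep one copy of each distinct center and move the other copies to a point of norm $4T$. The inputs are within $2T$ of the kept centers and at least $3T$ from the moved ones. The new codebook is therefore nonzero and simple, has the same partition, and has margin at least $\min(\varepsilon_T,T)=\varepsilon_T$. The computation in (b) bounds the regret by $6M^2P\log T\le2M^2P\,S(\mathbf c)\log T$. ∎

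**Comparison with [10].** The proof of Lemma 2 in [10] rests on an inclusion of balls which says that the gaps above are at least $\epsilon\delta$. Lemma 3 there takes $\epsilon=1/\sqrt{\log T}$. For large $T$, our condition $\gamma_T\ge\varepsilon_T$ is weaker. The factor $\log(1+|c_{j,i}|/\sigma)$ also occurs in [10], where it is absorbed into $C\log T$. This requires centers of polynomial size, and (2.2) covers any such size.

The constant in (b) does not depend on the $p_j$. Part (c) treats repeated zero centers that are nearest to some input, a case omitted from the union bound in [10, Lemma 2]. Proposition 3 shows that the constant must then depend on the $p_j$ in general.

The margin and norm thresholds disappear for a matrix with finitely many rows and columns.

**Corollary 1.** *Let $\tau=\kappa/T$ and let $F$ be a finite set. For $T$ large enough, uniformly over sequences with inputs in $F$, inequality (1.2) holds with $C=2M^2P$ over all nonzero codebooks of positive margin. It holds with $C=6M^2$ over all nonzero simple codebooks.*

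*Proof.* Fix the set $F'\subseteq F$ of inputs that occur; there are finitely many choices. Classify the nonzero codebooks of positive margin on $F'$ by their partition of $F'$, their value of $S$, and whether they are simple. There are finitely many classes, and the expression in (1.2) is constant on each. Pick one codebook per class. For large $T$ all of these lie in $\mathcal C_T$, and Theorem 1 applies. ∎

For general bounded inputs, the restriction excludes only a null set of fixed competitors in each sparsity pattern.

**Corollary 2.** *Let $\tau=\kappa/T$. Fix a bounded infinite sequence and a nonempty set $I$ of indices $(j,i)$. For Lebesgue-almost every codebook in the subspace of those vanishing outside $I$, and for all $T$ beyond a threshold depending on the codebook,*

$$\hat L_T\le L_T(\mathbf c)+2M^2P\,S(\mathbf c)\log T.$$

*Proof.* Combine Theorem 1(c) with Lemma 2 of Section 6. ∎

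The extension to $N$ base rules [10, Corollary 1] follows in the same way. Give the $N$ rules, each satisfying (1.1), equal prior weights, and apply Proposition 1 to $B(\mathbf c,\gamma/2)\times\{k\}$. All the bounds then hold against rule $k$ with an extra term $2M^2\log N$.

## 3 Lower bounds on the regret

In this section $d=m_1=M=1$ and $p=p_1$. The examples extend to $d\ge2$ by adding constant components to the inputs.

### 3.1 The unrestricted infimum

**Theorem 2.** *Let $p=2$, use the mean rule, and take*

$$x_t=1+(-1)^te^{-t^2},\qquad y_t=\mathbf 1\{t\text{ is even}\}.$$

*For every $T$, the codebook $\mathbf c=(0,2)$ is simple, with $S(\mathbf c)=4$ and $L_T(\mathbf c)\le2$. Yet there is an absolute constant $K$ such that, for every $T$ and every $\tau>0$,*

$$\hat L_T\ge T/4-K\sqrt T.$$

This refutes (1.2) over $\mathcal C$, whatever the tuning of $\tau$. It also shows that "almost every" cannot become "every" in Corollary 2. No other algorithm gives a uniform bound either, by the classical bisection argument for thresholds (see [9]).

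**Proposition 2.** *Let $p=2$. For every deterministic forecaster and every $T$, there is a sequence on which the forecaster loses at least $T/4$, while some simple $\mathbf c$ with $S(\mathbf c)=4$ has $L_T(\mathbf c)\le2$. One can require either that the centers of $\mathbf c$ have norm at most $4$, or that $\gamma_T(\mathbf c)\ge1$.*

Thus neither the margin condition nor the norm condition can be deleted from Theorem 1(b).

### 3.2 Zero centers and ties

**Proposition 3.** *Let $\tau=\kappa/T$.*

*(a) Let $p\ge2$ and use the majority vote, predicting $0$ on tied votes and empty cells. Repeat the observations $(1,0),(-1,1),(-1,0)$ periodically. For large $T$, the regret against both $\mathbf c=0$ and $\mathbf c=(3,0,\dots,0)$ is at least $(p-1)\log T$.*

*(b) Let $p=2$ and use the mean rule. Repeat $(0,0),(1,1),(2,0)$ periodically. The regret against $\mathbf c=(0,2)$ is at least $T/12-4$.*

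By (a), the zero codebook must be excluded, since its penalty is zero. The constant of Theorem 1(c) must also grow linearly with $p$. By (b), ties must be excluded even in Corollary 1.

## 4 Conclusion

The sparsity regret bound for online bi-clustering follows from the prior mass of a single ball, because the loss is constant near a simple codebook. The argument gives explicit constants and a bound for every horizon. It does not give the unrestricted infimum printed in [10], which is false. We have not revisited the minimax statements of [10] (Theorems 3 and 4 there).

## 5 Proofs

### 5.1 Proof of Theorem 2

The codebook $(0,2)$ separates odd from even rounds. It is exact after its first visit to each cell, so its loss is at most $2$.

Fix $t\ge3$, and let $E$ be the set of codebooks $(c_1,c_2)$ whose midpoint is within $e^{-t}$ of $1$. The prior density of one center is even and decreasing on $[0,\infty)$, so it is at most $1$ on $[1/2,\infty)$, whatever $\tau$ is. On $E$, some center is at least $1/2$ and, given the other center, lies in an interval of length $4e^{-t}$. Hence $\pi(E)\le8e^{-t}$. Since $W_{t-1}\ge e^{-t/2}$, we get $\hat p_t(E)\le8e^{-t/2}$.

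Let $n=\lceil\sqrt t\rceil$. The inputs $x_n,\dots,x_t$ are all within $e^{-t}$ of $1$, so outside $E$ they share a cell. The past outputs in that cell are $t-n$ alternating values and at most $n-1$ others. Their mean is within $n/(2(t-n))$ of $1/2$. Therefore

$$\Big|\hat y_t-\frac12\Big|\le\frac{n}{2(t-n)}+4e^{-t/2}=O(t^{-1/2}),$$

with an absolute constant. It remains to sum $(y_t-\hat y_t)^2\ge1/4-|\hat y_t-1/2|$ over $t$. ∎

### 5.2 Proof of Proposition 2

Start from the interval $(b,2b)$, where $b>0$. At each round, let $x_t$ be the midpoint of the current interval, and choose $y_t\in\{0,1\}$ with $|y_t-\hat y_t|\ge1/2$. Keep the left half if $y_t=1$ and the right half otherwise. The forecaster loses at least $T/4$.

The midpoint $z$ of the final interval satisfies $y_t=\mathbf 1\{x_t>z\}$ and $|x_t-z|\ge b\,2^{-T-1}$ for all $t$. So $(0,2z)$ is simple, has loss at most $2$, and has margin at least $b\,2^{-T}$. Take $b=1$ or $b=2^T$. ∎

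### 5.3 Proof of Proposition 3

(a) A codebook either merges the inputs $\pm1$ into one cell or separates them. In every period, a merging codebook predicts $(0,0,0)$ and loses $1$, while a separating codebook predicts $(0,0,1)$ and loses $2$. Both competitors in the statement merge.

Let $w$ be the prior probability of merging. Almost surely, merging means that $-1$ and $1$ have the same unique nearest center. No other center can then lie in $(-1,1)$, since it would be closer to one of the two inputs. The density of a center at $z$ is at most $\sigma^3/z^4$, so $w\le\bar w:=p\,\sigma^{3(p-1)}$.

The algorithm agrees with the competitors in the first two rounds of each period. In the third round of period $k+1$, they lose nothing and it predicts

$$\frac{1-w}{1-w+we^{k/2}}.$$

This is at least $1/2$ whenever $\bar we^{k/2}\le1/2$. That condition holds for $6(p-1)\log T+O(1)$ initial periods, which fit within the horizon when $T$ is large. Each adds at least $1/4$ to the regret, and no round decreases it. The regret is thus at least $\frac32(p-1)\log T-O(1)$.

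(b) Under $(0,2)$, the three inputs have different sets of nearest centers, so $L_T\le3$. Under almost every codebook, the input $1$ shares a cell with $0$ or with $2$. From the second period on, the mean in its cell is then at most $1/2$, and the algorithm loses at least $1/4$ per period. Hence $\hat L_T\ge T/12-1$. ∎

## 6 Appendix

**Lemma 2.** *Fix any infinite sequence of inputs and a nonempty set $I$ of indices. Almost every codebook vanishing outside $I$ belongs to $\mathcal C_T$ for all large $T$.*

*Proof.* Fix an integer $R\ge1$, and draw the centers indexed by $I$ independently and uniformly from the balls of radius $R$ about the origin. It suffices to prove the claim almost surely for each $R$.

Let $a\in\mathbb R^m$ be one of these centers and let $x$ be fixed. The part of a sphere about $x$ that lies in the ball of radius $R$ belongs to the boundary of a convex subset of that ball. Its area is therefore at most the surface area of the ball. So $|x-a|$ has density at most $m/R$. For any other center $a'$, random or zero, it follows that

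$$\mathbb P\big(\,\big||x-a|-|x-a'|\big|\le\varepsilon\big)\le2m\varepsilon/R.$$

There are finitely many pairs of centers, and $\sum_{t\ge2}\varepsilon_t<\infty$. By the Borel–Cantelli lemma, almost surely the gaps at time $t$ exceed $\varepsilon_t$ for all but finitely many $t$. Almost surely they are also positive for every $t$. Since $\varepsilon_t$ decreases to $0$, we get $\gamma_T\ge\varepsilon_T$ for all large $T$. The codebook is almost surely nonzero, and the norm condition holds once $T\ge R$. ∎

## References

[1] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] A. S. Dalalyan and A. B. Tsybakov. Mirror averaging with sparsity priors. *Bernoulli*, 18(3):914–944, 2012.

[4] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research*, 14:729–769, 2013.

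[5] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Conference on Learning Theory*, 2004.

[6] R. Herbrich and T. Graepel. A PAC-Bayesian margin bound for linear classifiers: why SVMs work. In *Advances in Neural Information Processing Systems 13*, 2000.

[7] J. Kivinen and M. K. Warmuth. Averaging expert predictions. In *European Conference on Computational Learning Theory*, 1999.

[8] L. Li, B. Guedj, and S. Loustau. A quasi-Bayesian perspective to online clustering. *Electronic Journal of Statistics*, 2018. arXiv:1602.00522.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[10] S. Loustau. Online bi-clustering with sparsity priors. Manuscript, Université d'Angers.

[11] S. Loustau. Online clustering of individual sequences. Preprint hal-00943384, 2014.

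[12] O. Montasser, A. Shetty, and N. Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

[13] Y. Seldin and N. Tishby. PAC-Bayesian analysis of co-clustering and beyond. *Journal of Machine Learning Research*, 11:3595–3646, 2010.
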